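# Polynomial Round Complexity of Stable Matching with Interviews Under a Master List

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of interviews a two-sided market needs to reach an interim-stable matching, when the interviews of each round must form a matching. Babaioff, Gil and Romm proved that $O(\log^3 n)$ rounds suffice when all agents are ex-ante indifferent, and asked whether polylogarithmic bounds extend to more general markets. We show that they fail already when the positions share one fixed ranking of the applicants. In every such market, two interviews per agent suffice in expectation, and with high probability they can afterwards be packed into $O(\log n)$ matchings. Nevertheless, some of these markets force every algorithm to use $n^{\varepsilon}$ rounds, for an absolute constant $\varepsilon>0$. We also give an algorithm based on matching covers that clears every such market in $O(n^{5/6}\log^{1/6} n)$ expected rounds.

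## 1 Introduction

In many two-sided markets, such as the market for medical residents, agents learn their preferences by meeting each other. Gale and Shapley [8] showed how to find a stable matching once preferences are known. Learning all of them takes too long, because an agent can attend only one interview at a time.

Ashlagi et al. [1] therefore study *interim stability*, under which agents judge the partners they have not met by expected values. Babaioff, Gil and Romm [3] introduced the problem of minimizing the number of interview *rounds*. For markets in which both sides are ex-ante indifferent, they obtain about two interviews per agent and $O(\log^3 n)$ rounds. They leave open whether polylogarithmically many rounds suffice in more general environments [3, Section 1.2].

We approach this question through an idea of Athanasopoulos, George and Dimitrakakis [2], developed for bandit learning. They separate exploration from the stable matching being sought, and collect the pairs that still matter into a graph. They then sample this graph through a minimum matching cover, so that its cost is its maximum degree. This suggests a sharper form of the question:

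> ***If every agent needs only a few interviews, can the interviews be held in a few rounds?***

We answer it in markets with a *master list*, where all positions rank the applicants in the same known order. Our contributions are the following.

**(1) Small covers exist.** We first observe that a sequential algorithm produces an interview graph that $O(\log n)$ matchings can cover (Section 4).

**(2) Sublinear upper bound.** Covering the likely interviews in advance clears every master-list market in $O(n^{5/6}\log^{1/6}n)$ expected rounds (Section 5).

**(3) Hiding construction.** We build markets in which earlier applicants determine which interviews matter to a long sequence of later applicants, in a way that can be nested (Section 6).

**(4) Polynomial lower bound.** Our main result is that these markets require $n^{\varepsilon}$ rounds, although two interviews per applicant always suffice in them (Section 7). Thus the question of [3] has a negative answer, even when the number of interviews is no obstacle.

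## 2 Related Work

Ashlagi et al. [1] use $O(\log^2 n)$ adaptive interviews per agent when values consist of a common score and i.i.d. noise. For tiered markets they give a non-adaptive schedule of degree $O(\log^3 n)$, which a matching cover turns into $O(\log^3 n)$ rounds. They also note a lower bound of $\Omega(\log n)$ interviews per agent, which bounds rounds as well. In master-list markets, counting interviews in this way cannot give more than $O(\log n)$, by Theorem 1. For these markets with arbitrary applicant priors, we know of no earlier upper bound below the trivial $n$ rounds.

Other work counts queries or bits for worst-case preferences [4, 10]. We count rounds under known independent priors. Master lists are also a standard setting for matching bandits, under the name serial dictatorship [17].

Several of our tools are borrowed. Querying likely edges in advance is familiar from stochastic optimization [5, 9], and the capped values of Lemma 2 come from Kleinberg, Waggoner and Weyl [11]. The link between matching and comparator circuits, including their inability to copy a signal, is due to Mayr and Subramanian [13]; see also [6]. Hiding queries behind an address is the principle of pointer chasing [16]. Lemma 5 is a Littlewood–Offord estimate [7], and Lemma 6 follows the product argument of Nisan, Rudich and Saks [15].

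## 3 Problem Setting

We use the model of [3].

### 3.1 Two-sided markets with interviews

**Agents:** There are $n$ applicants $a_1,\dots,a_n$ and $n$ positions.

**Preferences:** Each agent has a positive value for each agent on the other side. The values are independent, with known bounded atomless distributions, and each exceeds its mean with probability $1/2$. We write $v_{ip}$ for the value of $a_i$ for position $p$, and $V_{ip}$ for its mean.

**Interviews:** An interview reveals the two values of a pair. An *interim value* is the realized value if the pair has interviewed, and the mean otherwise. Being unmatched has value $0$.

**Stability:** A pair *blocks* a matching if each member has a strictly higher interim value for the other than for its current situation. A matching is *interim stable* if all its pairs have interviewed and no pair blocks it.

### 3.2 Rounds and matching covers

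An algorithm knows the distributions and may be randomized. In each round:

1. It selects a matching.
2. The selected pairs interview, and it observes their values.
3. It either continues, or stops and returns a matching.

We place no limit on computation. By Kőnig's theorem [12], the edges of a bipartite graph of maximum degree $\Delta$ can be partitioned into $\Delta$ matchings. As in [2], any set of interviews fixed in advance can therefore be held in $\Delta$ rounds.

### 3.3 Markets with a master list

**Definition 1 (Master list).** A market has a master list if, whenever $i<i'$, every possible value of a position for $a_i$ exceeds every possible value of that position for $a_{i'}$.

The applicants' priors are arbitrary. We call a position *free* at the turn of $a_i$ if it is not matched to any of $a_1,\dots,a_{i-1}$.

**Proposition 1.** *Under a master list, a matching is interim stable if and only if all its pairs have interviewed and every applicant receives a free position of highest interim value.*

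*Proof.* A position other than the partner of $a_i$ prefers $a_i$ to its current situation exactly when it is free at her turn. Some position is always free at her turn. Hence she is in no blocking pair exactly when she holds a best free position. ∎

## 4 Sequential Algorithm

We start with serial dictatorship with interviews on demand, a simple case of the adaptive algorithms in [1, 3].

**Algorithm 1: Sequential Algorithm**

```
for i = 1, ..., n:
    while a_i is unmatched:
        p = free position of highest interim value for a_i
            (ties go to the lowest index)
        if a_i and p have interviewed, match them
        else hold their interview
```

**Theorem 1.** *Under a master list, Algorithm 1 returns an interim-stable matching. Each agent has at most two interviews in expectation. With probability $1-O(n^{-2})$, the interviews can be covered by $O(\log n)$ matchings.*

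*Proof.* Stability follows from Proposition 1. Given the past, an interview has $v_{ip}>V_{ip}$ with probability $1/2$, and then the pair is matched at once. So an agent has more than $k$ interviews with probability at most $2^{-k}$. Sum over $k$ for the expectation. For the cover, take $k=\lceil 3\log_2 n\rceil$ and apply a union bound and Kőnig's theorem. ∎

The same argument bounds the additional interviews when some were held beforehand. We record two further facts.

**Lemma 1.** *Let an applicant with a fixed list take her first free position, once from a free set $F$ and once from a free set $F'$.*

*(a) Suppose that $F\subseteq F'$ and she finds a position in $F$. Then she finds one in $F'$, and the inclusion persists.*

*(b) Suppose that her list is complete, $|F|=|F'|\ge1$ and $|F\setminus F'|\le1$. Then the remaining sets also differ by at most one exchange.*

*Proof.* For (a), her choice from $F'$ either lies outside $F$ or is also her choice from $F$. For (b), if her two choices differ, at least one lies outside $F\cap F'$. The common part thus loses at most one element, while each set loses exactly one. ∎

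**Lemma 2.** *Suppose that $a_i$ has interviewed a fixed set $I_i$ before Algorithm 1 starts. Define her capped value for $p$ as $v_{ip}$ if $p\in I_i$, and as $\min(v_{ip},V_{ip})$ otherwise. Almost surely she takes the free position of highest capped value, with ties going to the lowest index.*

*Proof.* Almost surely, ties occur only between means. Interim values are always at least capped values. Let $p$ be her choice. If its capped value is $v_{ip}$, the claim follows from her final comparison. Otherwise $p\notin I_i$ and $v_{ip}>V_{ip}$, so $p$ was her last interview. The claim then follows from the comparison just before that interview. ∎

## 5 Covering Algorithm

The cover in Theorem 1 is known only after the fact. Algorithm 2 instead covers the interviews that are likely to matter. As in the stopping rule of [2], it looks only at a prefix of each applicant's list. Put
$$\sigma=\sqrt{2n\ln n},\qquad \Lambda=\lceil n^{5/6}\ln^{1/6}n\rceil,\qquad \tau=\Lambda/n .$$

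**Algorithm 2: Covering Algorithm**

```
for i = 1, ..., n:
    q(i,p) = probability that p is free at the turn of a_i,
             when Algorithm 1 starts from I_1, ..., I_(i-1)
    order the positions by decreasing V_ip, ties by index
    J_i = shortest prefix on which q(i,.) sums to at least 2σ
          (all positions if there is no such prefix)
    I_i = positions p in J_i with q(i,p) ≥ τ that lie in
          fewer than Λ of the sets I_1, ..., I_(i-1)
hold all interviews (a_i, p), p in I_i, by a minimum matching cover
run Algorithm 1, using one round per additional interview
```

The sets $I_i$ depend only on the priors.

**Theorem 2.** *Under a master list, Algorithm 2 returns an interim-stable matching in $O(n^{5/6}\log^{1/6}n)$ expected rounds.*

*Proof.* Stability follows from Proposition 1. We have $|I_i|\le(2\sigma+1)/\tau=O(\Lambda)$, and each position lies in at most $\Lambda$ sets. So the cover takes $O(\Lambda)$ rounds. Every additional interview $(a_i,p)$ falls into one of three cases.

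***Case 1: $p\notin J_i$.*** Let $X$ count the free positions of $J_i$ at the turn of $a_i$. Since $J_i$ omits a position, $\mathbb E X\ge2\sigma$. By Lemma 2, $X$ is a function of at most $n$ independent rankings. By Lemma 1(b), changing one ranking changes $X$ by at most one. The bounded differences inequality [14] gives $\Pr(X<\sigma)\le e^{-2\sigma^2/n}=n^{-4}$.

She interviews outside $J_i$ only if no free position in $J_i$ has a value above its mean. Her values are independent of the free set, so this has probability at most $n^{-4}+2^{-\sigma}$. Over all pairs, this case contributes $O(1)$ expected interviews.

***Case 2: $q(i,p)<\tau$.*** Fix $p$. At the first turn where this inequality holds, $p$ is free with probability less than $\tau$. From then on, each additional interview fills $p$ with probability at least $1/2$. This case contributes at most $2\tau n=2\Lambda$ in expectation.

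***Case 3: $p$ lies in $\Lambda$ of the sets.*** There are at most $n(2\sigma+1)/(\tau\Lambda)=O(n^2\sigma/\Lambda^2)=O(\Lambda)$ such positions. Each has at most two additional interviews in expectation. ∎

## 6 Hiding Construction

We now turn to the lower bound.

**Example 1.** An applicant ranks $w+1$ pairs of positions in a known order, but is unsure of the order within each pair. If earlier applicants have taken exactly the first $\ell$ pairs, only the next pair matters. Two interviews then suffice. A scheduler that does not yet know $\ell$ must spread her interviews over many pairs.

The difficulty lies in repeating this effect. By Lemma 1(b), one uncertain choice changes the free set by only one exchange, so it cannot by itself supply the next address $\ell$. We will add up many choices to form an address, and then use that address to hide a long sequence of applicants.

### 6.1 Programs and signals

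**Definition 2 (Program).** A program is a fixed sequence of steps of three kinds:

- It *creates* a free position.
- It lets a new applicant take the first free position on her list.
- It *retires* a position.

A position is *live* between its creation and retirement, whether free or taken. Lists contain only live positions, without repetition. Each item of a list is a single position or a *cell*, meaning two positions whose order is set by an independent fair bit. For all values of the bits, every applicant must find a free position, and every position must already be taken when retired. The *width* is the largest number of simultaneously live positions.

**Definition 3 (Signal).** A signal of integer *amplitude* $K$ consists of disjoint plus and minus groups, each of $2K$ live positions. They contain $K+Y$ and $K-Y$ free positions respectively, where $Y$ is the *value* of the signal. It is *sorted* if the free positions come first in a fixed numbering of each group. A *generator* is a program whose final live positions form a signal.

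We use the same letter for a generator and its value. A function $\varphi:\mathbb Z\to\mathbb Z$ is *Lipschitz* if $|\varphi(z+1)-\varphi(z)|\le1$ for all $z$.

**Lemma 3 (Reshaping).** *Let $Q^+,Q^-$ be disjoint sets containing $s$ live positions in total, of which a fixed number $f$ are free. Let $Z$ count the free positions of $Q^+$, and let $\varphi$ be Lipschitz with $|\varphi|\le K$. In $O(s+K)$ steps without cells, we can replace $Q^+\cup Q^-$ by a sorted signal of amplitude $K$ and value $\varphi(Z)$. At most $2(s+8K)$ of the positions involved are live at once.*

*Proof.* To *sort* positions $x_1,\dots,x_d$, create $y_1,\dots,y_d$ and add $d$ applicants, the $i$-th with list $x_i,y_d,y_{d-1},\dots,y_1$. Afterwards all $x_i$ are taken, and we retire them. If $k$ of them were free, exactly $y_1,\dots,y_k$ are now free.

Sort $Q^+$ and $Q^-$ separately. Consider each integer $z$ with $\min Z\le z<\max Z$. Position $z+1$ of the first sorted set is free exactly when $Z>z$. Position $f-z$ of the second is free exactly when $Z\le z$. Put the former in a set $Q$ if $\varphi(z+1)>\varphi(z)$, and the latter if $\varphi(z+1)<\varphi(z)$. Then $Q$ has $c+\varphi(Z)$ free positions and the remaining set has $c'-\varphi(Z)$, for constants $c,c'$.

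Add to $Q$ another $2K$ free positions and $2K$ taken positions, using one-entry lists to fill the latter. Sort the result. Since $-K\le c\le|Q|+K$, the positions numbered $c+K+1,\dots,c+3K$ exist. Exactly the first $K+\varphi(Z)$ of them are free, and we use them as the plus group. Earlier positions are always free, so we fill and retire them. Later positions are always taken, so we retire them. The remaining set gives the minus group in the same way.

Padding brings the total to $s+8K$ positions, and sorting at most doubles this temporarily. ∎

**Sums:** Let $G$ be a generator of amplitude $K$ and width $\lambda$, and let $R\ge K$. We define $\mathrm{Sum}(G,N,R)$ as follows. Start with a signal of amplitude $R$ and value $0$, and run $N$ independent copies of $G$ in succession. Exchange the two groups of every second copy, which negates its value. After each copy, unite its groups with those of the current signal, and use Lemma 3 to truncate the total to $[-R,R]$.

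The result is a sorted generator of amplitude $R$ and width at most $\lambda+32R$. Its value is the alternating sum of the copies whenever all partial sums lie in $[-R,R]$.

### 6.2 Hiding one generator behind another

In the next lemma, the amplitude needed for the address depends on the width of the hidden program, and not on its length.

**Lemma 4 (Hiding).** *Let $A$ be a sorted generator of amplitude $R$ and width $\lambda_A$, and let $D$ be a generator of width $T$. Suppose that $2R=(w+1)L$ for integers $w\ge1$ and $L\ge T$. Let $\varphi$ be Lipschitz with $|\varphi|\le K'\le R$. There is a generator of amplitude $K'$ and width at most $\max(\lambda_A,28R)$ with the following properties.*

1. *Its applicants are those of $A$, those of $D$, and $O(R)$ others without cells.*
2. *Its bits are those of $A$ and $w+1$ independent copies of those of $D$, called levels $0,\dots,w$. All copies of a bit belong to the same applicant.*
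3. *Let $D_\ell$ be the value of $D$ on the bits of level $\ell$. The new value is $\varphi(D_\ell)$ whenever $R+A$ lies in the plateau $\Pi_\ell=[\ell L+T,(\ell+1)L]$.*

*Proof.*

***Step 1: tracks.*** Assign each position of $D$, when it is created, to one of $T$ tracks that currently has no live position.

Run $A$ and put $u=R+A$. Number its groups so that exactly the first $u$ minus positions are taken and exactly the first $u$ plus positions are free. For $h=1,\dots,w$, let batch $h$ consist of the minus positions $hL+1,\dots,hL+T$, one for each track. If $u\in\Pi_\ell$, batches $1,\dots,\ell$ are taken and the other batches are free.

Replace a track $x_1,\dots,x_k$ by positions $y_1,\dots,y_{k+w}$, where $y_1,\dots,y_w$ come from batches $1,\dots,w$. Create $y_{i+w}$ when $D$ creates $x_i$, and retire $y_i$ when $D$ retires $x_i$. The level-$\ell$ copy of a list replaces each $x_i$ by $y_{i+\ell}$ and uses the bits of level $\ell$. Each applicant of $D$ receives the concatenation of her copies, in the order $0,\dots,w$. Her original list has at most one position per track, so the new entries are live and distinct.

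***Step 2: aligned starts.*** Suppose that exactly $y_1,\dots,y_\ell$ are initially taken on every track. We show by induction that each applicant takes the level-$\ell$ image of her choice in the run of $D$ on the level-$\ell$ bits.

If she lists $x_i$, then $x_1,\dots,x_{i-1}$ have been retired and are taken. By induction, $y_1,\dots,y_{i+\ell-1}$ are taken. All her entries below level $\ell$ are therefore taken. Her level-$\ell$ entries have the same states as the entries of her original list, which proves the claim.

***Step 3: other starts.*** Every initial free set lies between those of the aligned starts $\ell=w$ and $\ell=0$. By Lemma 1(a), this remains true throughout the run. Comparison with $\ell=w$ shows that every applicant finds a position. Comparison with $\ell=0$ shows that $y_i$ is taken when retired. We therefore have a valid program for all values of the bits.

***Step 4: reading the value.*** Let $H$ be the amplitude of $D$, so $2H\le T$. Let $Q^+$ contain the final live positions of the $2H$ tracks that end in the plus group of $D$. Add to it the plus positions $hL+1,\dots,hL+2H$ of $A$, for each $h=1,\dots,w$. If $u\in\Pi_\ell$, the number of free positions in $Q^+$ is
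$$\bigl(H+D_\ell+2H(w-\ell)\bigr)+2H\ell=(2w+1)H+D_\ell .$$

Let $Q^-$ contain all other live positions. The total number of free positions is fixed, since every applicant has taken exactly one. At most $4R+T\le6R$ positions are live. Apply Lemma 3 to $z\mapsto\varphi(z-(2w+1)H)$. This uses width at most $2(6R+8R)=28R$. ∎

### 6.3 The recursive family

We fix integer constants $b=200$, $w$, $g$, $M$ and $N$, in this order. Each of the last four is sufficiently large in terms of its predecessors, and $\sqrt N$ is a multiple of $w+1$. Put $K_j=g^j$ and $R_j=b\sqrt N K_j$.

The generator $G_0$ has two applicants and four positions. Each applicant lists one cell, made of her own plus position and her own minus position. Its amplitude is $1$, and it takes each of the values $\pm1$ with probability $1/4$.

Given $G_j$, write $K=K_j$, $R=R_j$ and $K'=gK$. We obtain $G_{j+1}$ from Lemma 4 with
$$A=\mathrm{Sum}(G_j,N,R),\qquad D=\mathrm{Sum}(G_j,M,MK).$$
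The sum $D$ is never truncated. The function $\varphi$ has period $8K'$. It equals $K'$ on $[0,2K']$ and $-K'$ on $[4K',6K']$, and is linear on the two remaining parts of the period.

We check by induction that $G_j$ has width at most $33R_j/g$. This holds for $G_0$ when $N$ is large. If it holds for $G_j$, the width $T$ of $D$ satisfies
$$\frac TR\le\frac{33}{g}+\frac{32M}{b\sqrt N}.\tag{1}$$
Our choice of constants then gives $T\le L=2R/(w+1)$ and $K'\le R$, so Lemma 4 applies. For $g\ge33$, the new width is at most $33R=33R_{j+1}/g$.

If $G_j$ has $n_j$ applicants, then $n_{j+1}\le(N+M)n_j+O(g^j)$. It has $n_j+2K_j$ positions. Its size is therefore $2^{O(j)}$.

## 7 Lower Bound

We first consider algorithms that query the bits of $G_j$ in rounds. We give the applicants weights that sum to one. In $G_0$ both have weight $1/2$. In $G_{j+1}$, the weights from $G_j$ are divided by $2N$ in each copy inside $A$, and by $2M$ in each copy inside $D$. All other applicants have weight zero.

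For a set $S$ of bits, let $\mu_j(S)$ be the sum, over its bits, of the weight of the applicant who owns the bit. A round that queries $S$ has *cost* $\sqrt{\mu_j(S)}$. A round with at most one query per applicant thus costs at most one.

**Definition 4 (Open generator).** A copy of $G_j$ is *open* if, given the bits queried so far, each of the values $K_j$ and $-K_j$ has probability at least $1/5$. It is *exposed* at the first time, initially or after a round, at which it is not open.

**Lemma 5.** *Let $X$ be a sum of $k$ independent integer variables. Suppose that at least $k/10$ of them take each of the values $\pm K$ with probability at least $1/5$.*

*(a) Any interval of length $x$ contains $X$ with probability at most $C(1+x/K)/\sqrt k$, where $C$ is an absolute constant.*

*(b) If $k$ is large enough in terms of $g$, then $\varphi(X)$ takes each of the values $\pm gK$ with probability at least $0.24$.*

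*Proof.* Generate each of the specified variables by making it uniform on $\{-K,K\}$ with probability $2/5$, and drawing from its residual distribution otherwise. Condition on everything except these uniform signs, and let $m$ be their number. Then $X$ is a constant plus $2K\cdot\mathrm{Bin}(m,1/2)$. By Chebyshev's inequality, $m\ge k/50$ except with probability $O(1/k)$.

Each atom of the binomial has mass at most $1/\sqrt m$, which gives (a). As $m$ grows, the binomial tends to the uniform distribution modulo $4g$. Each flat part of $\varphi$ contains at least $g$ of the resulting $4g$ residues modulo $8gK$, which gives (b). ∎

When an algorithm queries several copies of $G_j$, we compute the cost of each copy from its own queries, using $\mu_j$. Put $B_j=\frac12(1.1)^j$. A copy is *exposed cheaply* if it is exposed while its accumulated cost is at most $B_j$.

**Lemma 6.** *Suppose that every algorithm whose cost never exceeds $B_j$ exposes $G_j$ with probability at most $1/100$. Let an algorithm query $k$ independent copies, and possibly other independent bits. It exposes at least $k/20$ copies cheaply with probability at most $(0.55)^{k/20}$.*

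*Proof.* For each copy, let $\psi$ be the largest probability of cheap exposure over all continuations from that copy's current history. It equals one once cheap exposure has occurred. Initially $\psi\le1/100$, since a continuation can stop before exceeding the budget. No choice of the next queries increases $\psi$ in expectation.

Given the joint history and the next queries, the answers in different copies are independent. Hence the product of the $\psi$'s over any fixed set of copies is a supermartingale. Any $t$ specified copies are thus all exposed cheaply with probability at most $100^{-t}$. For $t=\lceil k/20\rceil$, a union bound gives $\binom kt100^{-t}\le(e/5)^t\le(0.55)^{k/20}$. ∎

**Lemma 7.** *For every $j$, an algorithm whose cost never exceeds $B_j$ exposes $G_j$ with probability at most $1/100$.*

*Proof.* The generator $G_0$ is initially open, and any query costs at least $\sqrt{1/2}>B_0$.

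Assume the claim for $j$, put $B=B_j$, and use the notation of Section 6.3. Consider an algorithm for $G_{j+1}$ of cost at most $1.1B$. We may assume that it is deterministic and stops upon exposure. We must show that $G_{j+1}$ is open at the end with probability at least $0.99$.

***Step 1: splitting the rounds.*** Let $S_r$ be the set queried in round $r$, and put $c_r=\sqrt{2\mu_{j+1}(S_r)}$. Then $\sum_rc_r\le1.6B$. By concavity, round $r$ costs at most $c_r$ on average over the $N$ copies in $A$.

Let $m_{r,\ell}$ be the average $\mu_j$-weight queried in round $r$ over the $M$ copies at level $\ell$. Their average cost in this round is at most $\sqrt{m_{r,\ell}}$, and the definition of the weights gives
$$\sum_{\ell=0}^w m_{r,\ell}\le c_r^2.\tag{2}$$

The *early* rounds form the longest prefix with $\sum c_r\le0.8B$. The next round, if there is one, is the *middle* round. The remaining rounds are *late*, and their $c_r$ sum to at most $0.8B$. Let $\rho_1$ be the history after the early rounds. It determines all early and middle queries, and the bits it has not revealed are independent and fair.

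***Step 2: the address lies in a plateau.*** Let $\bar A$ be the untruncated alternating sum of the copies in $A$. Its partial sums have means in $[-K,K]$ and variances at most $NK^2$. Kolmogorov's maximal inequality gives
$$\Pr(A\ne\bar A)\le\frac{NK^2}{(R-K)^2}\le\frac4{b^2}.\tag{3}$$
The plateaus miss $w+1$ intervals of $[0,2R]$, each of length $T$. The copies are initially open, by the induction hypothesis for the empty algorithm. By Lemma 5(a), $R+\bar A$ lies in one of these intervals with probability at most
$$C(w+1)\left(\frac1{\sqrt N}+\frac{bT}{R}\right).\tag{4}$$
Whenever $R+\bar A$ lies in a plateau, let $\ell^*$ be its level. Events involving $\ell^*$ are understood to require that it is defined.

***Step 3: the address is still unknown.*** At least $N/5$ copies in $A$ have early cost at most $B$. By Lemma 6, except with probability
$$(0.55)^{N/20},\tag{5}$$
at least $N/10$ copies are open under $\rho_1$. For every such history, Lemma 5(a) gives
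$$\Pr(\ell^*=\ell\mid\rho_1)\le\kappa:=C\left(\frac1{\sqrt N}+\frac{2b}{w+1}\right)\quad\text{for all }\ell .$$

***Step 4: little work is done at the right level.*** For such a history, (2) and Jensen's inequality give
$$\sum_{r\text{ early or middle}}\ \sum_\ell\Pr(\ell^*=\ell\mid\rho_1)\sqrt{m_{r,\ell}}\ \le\ \sqrt\kappa\sum_{r\text{ early or middle}}c_r\ \le\ 1.6B\sqrt\kappa .$$
By Markov's inequality, the average early and middle cost at level $\ell^*$ exceeds $B/20$ with probability at most
$$32\sqrt\kappa.\tag{6}$$
Otherwise the average total cost at that level is at most $0.85B$. At least $0.15M$ of its copies then have total cost at most $B$.

Fixing all bits of $A$ fixes $\ell^*$ and leaves the other bits independent. By Lemma 6, at least $M/20$ copies at level $\ell^*$ are exposed cheaply with probability at most
$$(0.55)^{M/20}.\tag{7}$$

***Step 5: the output stays open.*** Each of (3)–(7) can be made at most $1/5000$, uniformly in $j$. Indeed, $b=200$ handles (3). We choose $w$ for (6), then $g$ for (4) using (1), and then $M$ for (7) and Lemma 5(b). Finally we choose $N$ for (5) and for the remaining terms of (4) and (6).

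Let $\rho$ be the final history. Call a level *good* if at least $M/10$ of its copies are open under $\rho$. Let $\mathcal E$ be the event that $R+A$ lies in the plateau of a good level. We have shown that $\Pr(\mathcal E^c)\le1/1000$. By Markov's inequality, $\Pr(\mathcal E\mid\rho)\ge0.9$ with probability at least $0.99$.

Given $\rho$, the good levels are fixed, and $A$ is independent of every $D_\ell$. By Lemmas 4 and 5(b), each of the values $\pm K'$ then has conditional probability at least $0.9\cdot0.24>1/5$. So $G_{j+1}$ is open. ∎

We can now prove the main result.

**Theorem 3.** *There is a constant $\varepsilon>0$ such that, for every sufficiently large $n$, some master-list market with $n$ agents on each side has the following properties.*

1. *Every value is uniformly distributed on an interval.*
2. *Algorithm 1 always uses at most two interviews per applicant.*
3. *Every algorithm that uses at most $n^\varepsilon$ rounds returns an interim-stable matching with probability $o(1)$.*

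*Proof.*

***Step 1: the market.*** Choose the largest $j$ for which $j$ disjoint copies of $G_j$ have at most $n$ positions in total. Then $j=\Omega(\log n)$, so $B_j\ge n^\varepsilon$ for a constant $\varepsilon>0$ and all large $n$.

The master list follows the order of the applicants in these programs. Add positions and lowest-ranked applicants until each side has $n$ agents. Complete every list by appending its missing positions as single items. A position's value for $a_i$ is uniform on $[n-i+1,n-i+\frac32]$.

Put $\gamma=n^{-3}$, and assign the number $z=4(n+1-k)$ to the $k$-th item of a list. For a single item, the applicant's value is uniform on $[z-\gamma,z+\gamma]$. In a cell, one position has this same distribution. The other, which we call *risky*, has a value uniform on $[z+2\gamma-1,z+2\gamma+1]$. The bit of the cell puts the risky position first exactly when its value exceeds its mean.

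Different items have disjoint value ranges. Algorithm 1 therefore interviews only within the first item that has a free position, which proves property 2.

***Step 2: stability reveals the values of the generators.*** With probability $1-O(1/n)$, no risky value lies in its interval $[z-\gamma,z+2\gamma]$. Assume this event. We claim that every interim-stable matching agrees with the programs.

We argue along the master list. By Proposition 1, each applicant receives a position from her first item that has a free position. The only ambiguous case is a cell with both positions free. Had she not interviewed the risky one, it would be her unique best free position, and she could not be matched to it. So she has interviewed it, and her interim order agrees with the bit. This proves the claim. In particular, the matching determines the values of all $j$ generators.

***Step 3: simulation.*** An interview can be simulated with independent randomness and at most one query to a bit of its applicant. A round thus costs at most one in each copy, and $n^\varepsilon$ rounds cost at most $B_j$.

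By Lemmas 6 and 7, at least $19j/20$ copies are open at the end, except with probability $(0.55)^{j/20}$. Given the queried bits, the copies are independent, and no value of an open copy has probability above $4/5$. The success probability is therefore at most
$$O(1/n)+(0.55)^{j/20}+(4/5)^{19j/20}=o(1).\qquad∎$$

**Remark 1.** An algorithm that is always correct, as in [3], needs at least $(1-o(1))n^\varepsilon$ rounds in expectation on these markets. This follows by stopping it after $n^\varepsilon$ rounds.

**Remark 2.** The proof does not use the capacity of the positions. If each applicant may attend $q$ interviews per round, and positions any number, a round costs at most $\sqrt q$. Hence $n^\varepsilon/\sqrt q$ rounds are still necessary.

## 8 Conclusion & Future Work

We have shown that polylogarithmic interview schedules do not extend to all markets with a master list, although the interviews these markets need fit into logarithmically many matchings. Their worst-case round complexity lies between $n^\varepsilon$ and $O(n^{5/6}\log^{1/6}n)$.

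Our exponent $\varepsilon$ is small and has not been optimized, and the true exponent remains open. Our lower bound also relies on the positions having a strict ranking. It does not settle the case in which they are ex-ante indifferent and the applicants' priors are arbitrary, where [3] proves a linear bound on the number of interviews.
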